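# Unavoidable fill-in: the price of orthogonality in sparse association networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalizing sparse factors by QR factorization usually makes them dense. We ask whether another procedure could do better, and show that in the worst case none can do much better. For every network of bounded degree, the worst-case fill-in of a well-ordered QR factorization is within a logarithmic factor of that of the sparsest orthonormal basis. Fill-in can be nearly total even for $r$ nearly orthonormal factors with a bounded number of nonzero entries each. It also survives approximation: there are nearly orthonormal factors with polylogarithmically many nonzero entries each that are asymptotically uncorrelated with every orthonormal matrix having at most $r^{2-\varepsilon}$ nonzero entries. Consequently, sparse orthogonal factor regression can need almost as many observations as unpenalized estimation on a problem where its Lasso initial estimator needs polylogarithmically many.

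## 1. Introduction

An association study often describes its findings through latent pathways, each involving a few variables. Pathways share variables, so their loading vectors are rarely orthogonal. An analyst who wants orthogonal layers has to change the vectors, and hopes to keep them sparse enough to interpret.

Uematsu, Fan, Chen, Lv and Lin (2017) build both requirements into one model. Their sparse orthogonal factor regression (SOFAR) fits

$$Y=XC^*+E,\qquad C^*=U^*D^*V^{*T},$$

with sparse orthonormal $U^*$ and $V^*$. They motivate it by the loss of sparsity under QR factorization, and contrast it with methods that relax orthogonality, such as that of Chen, Chan and Stenseth (2012). This raises a question. *Is the loss of sparsity a defect of QR, or is it forced by orthogonality itself?* An orthonormal basis of $r$ vectors has $r(r-1)/2$ rotational degrees of freedom with which to create zeros. A statistician would moreover accept an approximation to the original factors.

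The theory of sparse elimination and sparse QR optimizes over orderings (George, 1973; Gilbert, 1988; Gilbert, Ng and Peyton, 1997), and does not cover arbitrary rotations. Lower bounds for arbitrary orthogonal matrices go back to Beasley, Brualdi and Shader (1993). Cheon and Shader (2000) showed that the hyperplane $\{x:\sum_i x_i=0\}$, which has a basis with two nonzero entries per vector, needs order $r\log r$ nonzero entries in any orthonormal basis. This is the strongest bound we know for a subspace with a basis of bounded sparsity. Kumar and Volk (2021) obtained quadratic bounds for symmetric factorizations of matrices whose range is an error-correcting code. Such a range has no sparse basis, but we use their idea after passing to a limit.

For approximate orthogonalization we use kernels on graphs that are positive on all small vertex sets. These come from lower bounds for linear programming hierarchies (Fernandez de la Vega and Kenyon-Mathieu, 2007; Charikar, Makarychev and Makarychev, 2009). The preprint *Factor widths and compositions of DOC maps* (2026) applies them to sums of sparse squares, using graphs of large girth. These constructions rely on the paths between the chosen vertices forming a tree-like graph. O'Donnell and Schramm (2019) showed that, at constant edge correlation on random graphs of large degree, they cannot pass a small power of the dimension. We work at a much smaller correlation and reach sets of size $r^{1-\varepsilon}$. The connecting paths then fill the graph, so we must prove that they cancel, uniformly over all such sets.

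We answer the question at three levels: for each network, for nearly orthonormal factors, and for approximate orthogonalization. Section 2 formulates the problem, Section 3 states these results, and Section 4 applies them to SOFAR. All proofs are in the Supplementary Material.

## 2. Orthogonalization of sparse factors

### 2.1. Exact and approximate orthogonalization

For a matrix $M$, let $\|M\|_0$ be its number of nonzero entries. Let $\|M\|_1$, $\|M\|_F$ and $\|M\|_2$ be its entrywise $L_1$, Frobenius and operator norms, and put $\langle M,M'\rangle=\operatorname{tr}(M^TM')$. A matrix is *$k$-sparse* if every row and column has at most $k$ nonzero entries. A matrix $Q$ is *orthonormal* if $Q^TQ=I$.

Let $A\in\mathbb R^{p\times r}$ hold the loadings of $r$ factors. An exact orthogonalization of $A$ is any orthonormal basis of its column space.

When $A$ has unit columns, we judge an approximate orthogonalization $Q$ by the average correlation $\langle A,Q\rangle/r$. We allow $Q$ to recruit any number of extra variables, in which case $A$ is padded with zero rows.

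### 2.2. The SOFAR estimator

We use the mean model in Section 2.2.1 of Uematsu et al. (2017), averaged over $n$ replicates:

$$Y=C^*+n^{-1/2}E. \tag{1}$$

With entrywise penalties, the SOFAR objective is

$$\tfrac12\|Y-UDV^T\|_F^2+\lambda_d\|D\|_1+\lambda_a\|UD\|_1+\lambda_b\|VD\|_1, \tag{2}$$

where $U,V$ are orthonormal and $D$ is nonnegative diagonal, of any size.

We call $\widehat C=UDV^T$ a *SOFAR solution* if (2) is no larger there than at $D=0$. Every local minimizer qualifies, since (2) is convex along the ray $tD$, $t\ge0$.

## 3. Theoretical properties

### 3.1. Technical conditions

**Definition 1 (Separator profile).** For a graph $G$ on $r$ vertices, $s_m$ is the least number of vertices whose removal leaves only components with fewer than $m$ vertices.

**Definition 2 (Parseval pair).** A finite family $(u_j,v_j)$ in $\mathbb R^p\times\mathbb R^r$ is a Parseval pair if $\sum_ju_ju_j^T=I_p$ and $\sum_jv_jv_j^T=I_r$. Zero vectors are allowed. Its *cost* is
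$$\Lambda=\sum_j\big(\|u_j\|_1^2+\|v_j\|_1^2\big).$$

**Condition 1 (Network pattern).** For a graph $G$ on $r$ vertices with maximum degree $\Delta$, we have $A=\binom{I_r}{B}$, where $B$ is $r\times r$ and $b_{ij}=0$ unless $i=j$ or $ij$ is an edge.

**Condition 2 (Near orthonormality).** The matrix $A$ is $k$-sparse and $\|A^TA-I_r\|_2\le\delta$.

**Condition 3 (Noise and tuning).** The entries of $E$ are independent $N(0,1)$. Also $\lambda_d\ge0$ and $\lambda_a,\lambda_b\ge10\{n^{-1}\log(2\bar p)\}^{1/2}$, where $\bar p$ is the larger dimension of $C^*$.

Under Condition 1, each factor has one private variable and otherwise loads on a neighborhood in the network. Condition 2 describes sparse factors for which orthogonality has been only slightly relaxed. The tuning in Condition 3 has the order used in the theory of Uematsu et al. (2017).

### 3.2. Main results

Define
$$\Phi(G)=\max_A\min_Q\|Q\|_0,$$
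where $A$ ranges over the matrices in Condition 1 and $Q$ over all exact orthogonalizations of $A$.

**Theorem 1 (Near optimality of QR on every network).** *Under Condition 1 the following hold.*

*(a) There is a column order, depending only on $G$, for which the orthonormal QR factor of every $A$ has at most $8(\Delta+1)\sum_{m=1}^rs_m$ nonzero entries.*

*(b) For each $m$, there is a nonempty open set of loadings on which every exact orthogonalization has at least $s_m$ columns with at least $m$ nonzero entries each.*

*Consequently,*
$$\max_m ms_m\le\Phi(G)\le8(\Delta+1)\sum_{m=1}^rs_m\le8(\Delta+1)(1+\log r)\max_m ms_m. \tag{3}$$

Thus arbitrary rotations improve the worst case of QR by at most a logarithmic factor on networks of bounded degree. Often they improve it by only a constant.

On a grid of fixed dimension $d\ge2$, we have $s_m\asymp rm^{-1/d}$ for $m\le r/2$, so $\Phi(G)\asymp r^{2-1/d}$. On a cubic expander, $s_{\lfloor r/2\rfloor}\asymp r$, so $\Phi(G)\asymp r^2$. Five nonzero loadings per factor can therefore force a constant fraction of all entries to be nonzero.

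The loadings constructed for part (b) are ill conditioned. The next result shows that good conditioning does not prevent fill-in.

**Theorem 2 (Fill-in for nearly orthonormal factors).** *For all $\varepsilon,\delta\in(0,1)$ there is a constant $k$ with the following property. For infinitely many $r$, some $A\in\mathbb R^{p\times r}$ with $p\le2r$ satisfies Condition 2, and every exact orthogonalization of $A$ has at least $r^{1-\varepsilon}$ columns with at least $r^{1-\varepsilon}$ nonzero entries each.*

Most of the entries forced by Theorem 2 could be tiny, so approximation might still remove them. Our principal result excludes this once $k$ is polylogarithmic.

**Theorem 3 (Fill-in under approximation).** *Fix $\varepsilon,\delta\in(0,1)$.*

*(a) Let $k=\lceil(\log r)^{250/\varepsilon}\rceil$. For all large $r$ there is $A\in\mathbb R^{p\times r}$, with unit columns and $p=O(r)$, that satisfies Condition 2 and*
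$$\sum_j|u_j^TAv_j|\le\frac{r+r^{\varepsilon-1}\Lambda}{\log r} \tag{4}$$
*for every Parseval pair of cost $\Lambda$. In particular, every orthonormal $Q$ with $r$ columns and at least $p$ rows satisfies*
$$\frac{\langle A,Q\rangle}{r}\le\frac1{\log r}\left(2+\min\left\{\frac{\|Q\|_0}{r^{2-\varepsilon}},\frac{\|Q\|_1}{r^{3/2-\varepsilon}}\right\}\right). \tag{5}$$

*(b) If $A$ satisfies Condition 2 with $k\le(\log r)^a$ for a fixed $a>2$, then some orthonormal $Q$ with $r$ extra rows has $\|Q-A\|_2\le3\delta$ and $\|Q\|_1\le r^{3/2-1/a+o(1)}$.*

The polar factor of the matrix in part (a) has average correlation at least $1-\delta$ with it. Yet every orthonormal matrix with at most $r^{2-\varepsilon}$ nonzero entries has correlation at most $3/\log r$.

The exponents $2$ and $3/2$ are the largest possible, since every orthonormal $p\times r$ matrix has $\|Q\|_0\le pr$ and $\|Q\|_1\le r\sqrt p$. By part (b), the order $1/\varepsilon$ in the exponent of $k$ is also optimal for the $L_1$ statement.

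## 4. Implications for SOFAR

Fix $\varepsilon\in(0,1/3)$ and take $A$ from Theorem 3(a) with $\delta=1/20$. Put
$$C_A=\begin{pmatrix}I_p-AA^T&A\\A^T&0\end{pmatrix}.$$
This matrix has order $O(r)$ and is $3k^2$-sparse.

**Theorem 4 (Lower bounds for SOFAR).** *For all large $r$, the singular values of $C_A$ lie in $[0.9,1.1]$. Every singular value decomposition (SVD) $UDV^T$ of every matrix $C$ with $\|C-C_A\|_2\le1/4$ satisfies*
$$\|U\|_0+\|V\|_0\ge r^{2-\varepsilon},\qquad\|UD\|_1+\|VD\|_1\ge r^{3/2-\varepsilon}. \tag{6}$$
*Under model (1) and Condition 3, each of the following holds with probability at least $1-1/r$, simultaneously for all SOFAR solutions.*

*(a) If $C^*=C_A$ and $n\le r^{1-3\varepsilon}$, then $\|\widehat C-C^*\|_2>1/4$.*

*(b) If $C^*=A$ and $n\le r^{1/3-\varepsilon}$, then $\|\widehat C\|_F^2\le12\|C^*\|_F^2/\log r$.*

In model (1), the Lasso initial estimator is entrywise soft thresholding. At threshold $3(n^{-1}\log\bar p)^{1/2}$, its error is supported on the support of $C^*$ with probability tending to one. Its operator norm error is then $O\{k^2(n^{-1}\log r)^{1/2}\}$ in both examples, so polylogarithmically many replicates suffice.

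The raw data $Y$ reach error $1/4$ with order $r$ replicates. In case (a), SOFAR needs nearly that many. In case (b), it is asymptotically no better than the zero estimator.

This does not contradict Uematsu et al. (2017), who assume an exactly sparse SVD. It shows that, at large rank, their assumption cannot be weakened to sparse, nearly orthonormal factors. By (6), restricting the search to a small neighborhood of an accurate initial estimator cannot produce a sparse SVD either.

These results are asymptotic worst-case statements and do not concern small fixed rank. We have not determined whether the logarithm in (3) is necessary, or whether the exponent $1/3$ in Theorem 4(b) can be raised.

## References

Alon, N., Yuster, R. and Zwick, U. (1995) Color-coding. *J. ACM*, **42**, 844–856.

Bass, H. (1992) The Ihara–Selberg zeta function of a tree lattice. *Int. J. Math.*, **3**, 717–797.

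Beasley, L. B., Brualdi, R. A. and Shader, B. L. (1993) Combinatorial orthogonality. In *Combinatorial and Graph-Theoretical Problems in Linear Algebra*. Springer.

Charikar, M., Makarychev, K. and Makarychev, Y. (2009) Integrality gaps for Sherali–Adams relaxations. *Proc. STOC*.

Chen, K., Chan, K.-S. and Stenseth, N. C. (2012) Reduced rank stochastic regression with a sparse singular value decomposition. *J. R. Statist. Soc.* B, **74**, 203–221.

Cheon, G.-S. and Shader, B. L. (2000) Sparse orthogonal matrices and the Haar wavelet. *Discrete Appl. Math.*, **101**, 63–76.

*Factor widths and compositions of DOC maps* (2026) Preprint, arXiv:2612.34631.

Fernandez de la Vega, W. and Kenyon-Mathieu, C. (2007) Linear programming relaxations of maxcut. *Proc. SODA*.

George, A. (1973) Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, **10**, 345–363.

Gilbert, J. R. (1988) Some nested dissection order is nearly optimal. *Inform. Process. Lett.*, **26**, 325–328.

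Gilbert, J. R., Ng, E. G. and Peyton, B. W. (1997) Separators and structure prediction in sparse orthogonal factorization. *Linear Algebra Appl.*, **262**, 83–97.

Jordan, S. P. and Wocjan, P. (2009) Efficient quantum circuits for arbitrary sparse unitaries. *Phys. Rev.* A, **80**, 062301.

Kumar, M. and Volk, B. L. (2021) Lower bounds for matrix factorization. *Comput. Complexity*, **30**.

Massoulié, L. (2014) Community detection thresholds and the weak Ramanujan property. *Proc. STOC*.

O'Donnell, R. and Schramm, T. (2019) Sherali–Adams strikes back. *Proc. CCC*; arXiv:1812.09967.

Rudelson, M. and Vershynin, R. (2006) Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. arXiv:math/0602559.

Tropp, J. A. (2008) Column subset selection, matrix factorization, and eigenvalue optimization. arXiv:0806.4404.

Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2017) SOFAR: large-scale association network learning. arXiv:1704.08349.

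---

# Supplementary Material

## A. Proofs of main results

### A.1. Proof of Theorem 1

For a vertex set $W$, let $\overline W$ consist of $W$ and its neighbors.

**Part 1: Upper bound.** We use a form of nested dissection. For $j\ge0$, let $S_j$ attain $s_{2^j}$. Then $S_0$ contains every vertex, and $S_j$ is empty when $2^j>r$. The *level* of $v$ is the largest $j$ with $v\in\overline{S_j}$. Order the columns by increasing level.

A column $v$ of level at most $j$ lies outside $\overline{S_{j+1}}$. Hence $v$ and its neighbors lie in one component $W$ of $G-S_{j+1}$, and the column is supported on the $2|W|$ rows indexed by $W$.

Different components give disjoint supports, so Gram–Schmidt treats them separately up to level $j$. Each output column of level $j$ therefore has fewer than $2^{j+2}$ nonzero entries. Since $s_m$ is nonincreasing, the total is at most
$$(\Delta+1)\sum_j2^{j+2}s_{2^j}\le8(\Delta+1)\sum_ms_m.$$

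**Part 2: Lower bound.** Let $S$ attain $s_m$, and let $|W|<m$. Put
$$S'=(S\setminus\overline W)\cup(\overline W\setminus W).$$
A component of $G-S'$ either lies in $W$ or avoids $\overline W$. In the second case it lies in a component of $G-S$. All components thus have fewer than $m$ vertices, so $|S'|\ge|S|$. Equivalently,
$$|\overline W\setminus S|\ge|W|\qquad\text{whenever }|W|<m. \tag{A.1}$$

Let $B_0$ have zero rows on $S$ and algebraically independent entries in all other permitted positions. By (A.1) and Hall's theorem, any set of fewer than $m$ columns can be matched to distinct rows through nonzero entries. The corresponding minor is nonzero, so those columns are independent. Therefore $\dim\ker B_0\ge s_m$, and every nonzero vector of $\ker B_0$ has at least $m$ nonzero entries.

Call an $r$-dimensional subspace *deficient* if it has an orthonormal basis in which fewer than $s_m$ vectors have at least $m$ nonzero entries. Deficient subspaces form a closed set, because orthonormal bases form a compact set and support size cannot increase in a limit.

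The SVD of $B_0$ shows that, as $t\to\infty$, the column space of $A_t=\binom I{tB_0}$ converges to $\ker B_0\oplus\operatorname{range}B_0$. In any basis of this limit, the upper blocks lie in $\ker B_0$ and span it. At least $s_m$ of them are nonzero, so the limit is not deficient.

Hence, for large $t$, no matrix sufficiently near $A_t$ has a deficient column space. This proves (b), and (3) follows from $\sum_{m\le r}1/m\le1+\log r$. ∎

### A.2. Proof of Theorem 2

Put $\gamma=\delta/3$, and fix a power of two $b\ge\gamma^{-8/\varepsilon}$. Let $t=b^h$ and $\ell=2h$, where $h\to\infty$. Then $\gamma^\ell\ge t^{-\varepsilon/4}$. The normalized Walsh–Hadamard matrix $H_t$ is a Kronecker power of $H_b$, so it is a product of $h$ orthogonal $b$-sparse matrices.

We use Lemma 3.5 of Rudelson and Vershynin (2006) in the following form. Suppose $x_1,\dots,x_t\in\{\pm1\}^t$ satisfy $\sum_ix_ix_i^T=tI$, and the $\xi_i$ are independent uniform signs. Then, for $2\le K\le t$ and an absolute constant $c$,
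$$\mathbb E\max_{|T|\le K}\Big\|\Big(t^{-1}\sum_i\xi_ix_ix_i^T\Big)_{TT}\Big\|_2\le c\sqrt{K/t}\,\log^2t.$$

Set $r=\ell t$ and $K=2\lceil r^{1-\varepsilon}\rceil$, and apply this to the columns of $\sqrt t\,H_t$. For some signs, $F=H_t\operatorname{diag}(\xi)H_t^T$ satisfies
$$\max_{|T|\le K}\|F_{TT}\|_2\le t^{-\varepsilon/2+o(1)}\le\gamma^\ell/4. \tag{A.2}$$
Write $F=T_1\cdots T_\ell$ with each $T_j$ orthogonal and $b$-sparse.

Let $A$ have block rows $0,\dots,\ell$ and block columns $1,\dots,\ell$. Its only nonzero blocks are $A_{jj}=I_t$ and $A_{j-1,j}=-\gamma T_j$. It is $(b+1)$-sparse, and $\|A^TA-I\|_2\le2\gamma+\gamma^2\le\delta$.

The matrix $W$ with blocks $W_j=\gamma^j(T_1\cdots T_j)^T$, $0\le j\le\ell$, satisfies $A^TW=0$ and $W^TW=\alpha I_t$, where $1\le\alpha\le2$. Every exact orthogonalization therefore has $QQ^T=I-WW^T/\alpha$. Block $(0,\ell)$ of this matrix is $-\gamma^\ell F/\alpha$.

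Let $y_j$ and $z_j$ be the first and last blocks of column $j$ of $Q$. Taking the inner product of that block with $F$ gives
$$\Big|\sum_jy_j^TFz_j\Big|=\gamma^\ell t/\alpha\ge\gamma^\ell t/2.$$
Both $\sum_j\|y_j\|_2^2$ and $\sum_j\|z_j\|_2^2$ are at most $t$. By (A.2) and Cauchy–Schwarz, columns with fewer than $r^{1-\varepsilon}$ nonzero entries contribute at most $\gamma^\ell t/4$ in total. Every other column contributes at most one. There are thus at least $\gamma^\ell t/4\ge r^{1-\varepsilon}$ other columns for large $h$. ∎

### A.3. Proof of Theorem 3

**Part 1: Proof of (a).**

*Step 1. The graph and the kernel.* Let $d=\lfloor c_0\delta^2k\rfloor$, with $c_0\le1$ a small absolute constant. Set
$$R=\Big\lceil\frac{3\log r}{\log k}\Big\rceil,\quad g=\Big\lceil\frac{\varepsilon\log r}{10\log k}\Big\rceil,\quad\tau=\frac1{3g},\quad M=r(20k)^{-9g},\quad N=\lceil r^{1-\varepsilon}\rceil.$$

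Take the bipartite graph $\Gamma$ of Lemma 3 in Section B.1. It has $p$ row vertices, $2r$ column vertices, and $\nu=p+2r=O(r)$ vertices in all. Put $L=\log(3\nu)$ and $\theta_0=L^2/\sqrt k$. As $r\to\infty$, we have $g\to\infty$, $R=o(L)$, $\theta_0\to0$, and
$$L^R=r^{0.012\varepsilon+o(1)},\quad k^g=r^{0.1\varepsilon+o(1)},\quad M=r^{1-0.9\varepsilon+o(1)},\quad c^R=r^{o(1)} \tag{A.3}$$
for every constant $c>0$.

Give the edges independent uniform signs, and write the signed adjacency matrix as
$$H=\sqrt k\begin{pmatrix}0&\widetilde A\\\widetilde A^T&0\end{pmatrix}.$$
A *path* is a walk with distinct vertices, and the sign of a walk is the product of its edge signs. Let $(P_\ell)_{ab}$ be the sum of the signs of all paths of length $\ell$ from $a$ to $b$. These are signed versions of the path matrices of Massoulié (2014). Define
$$Z(\theta)=2I+\sum_{\ell=1}^R\theta^\ell P_\ell .$$
Its diagonal entries equal 2. By Lemma 1 in Section A.5, with probability tending to one,
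$$x^TZ(\theta)x\ge0\quad\text{for all }|\theta|\le\theta_0\text{ and all }x\in\mathbb Z^\nu\text{ with }\|x\|_1\le N. \tag{A.4}$$

*Step 2. From local positivity to Parseval pairs.* We use Maurey's sampling argument. Given a real $w\ne0$, draw $a_1,\dots,a_N$ independently with probabilities $|w_a|/\|w\|_1$. Put $x=\sum_i\operatorname{sgn}(w_{a_i})e_{a_i}$. Averaging (A.4) gives
$$0\le2N+N(N-1)\,w^TZ(\theta)w/\|w\|_1^2.$$
Hence $w^TZ(\theta)w\ge-2\|w\|_1^2/(N-1)$.

Take a Parseval pair in $\mathbb R^p\times\mathbb R^{2r}$ of cost $\Lambda$. Let $F(\theta)=\sum_ju_j^TZ_{12}(\theta)v_j$, where $Z_{12}$ is the row-by-column block. For $w_j=(u_j,\pm v_j)$, the Parseval identities give
$$\sum_jw_j^TZ(\theta)w_j=\operatorname{tr}Z(\theta)\pm2F(\theta)=2\nu\pm2F(\theta).$$
Since $\sum_j\|w_j\|_1^2\le2\Lambda$, we obtain $|F(\theta)|\le\nu+2\Lambda/(N-1)$ on $[-\theta_0,\theta_0]$.

The polynomial $F$ has degree at most $R$. Bernstein's polynomial inequality bounds $|F'(0)|$ by $R/\theta_0$ times its maximum modulus on this interval. Changing the signs of individual $u_j$ preserves the Parseval property, so
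$$\sum_j|u_j^T\widetilde Av_j|\le\frac R{L^2}\Big(\nu+\frac{2\Lambda}{N-1}\Big). \tag{A.5}$$

*Step 3. Near orthonormality.* Put $K=\widetilde A^T\widetilde A-I$. For $z\in\{0,\pm1\}^{2r}$, the $p\le5rk/d$ coordinates of $\widetilde Az$ are independent and sub-Gaussian with variance proxy $d/k$. Also $\mathbb E\|\widetilde Az\|_2^2=\|z\|_2^2$. Bernstein's inequality for subexponential sums gives
$$\mathbb P(|z^TKz|>\delta r/4)\le2\exp(-c\delta^2rk/d)\le2\exp(-cr/c_0),$$
with $c>0$ absolute. For small $c_0$, a union bound over the $9^r$ vectors $z$ shows that none of these events occurs, with probability tending to one. Polarization then gives $y^TKy'\le\delta r/2$ for all sign vectors $y,y'$. Fix edge signs for which this and (A.4) both hold.

Proposition 5.4 of Tropp (2008), a consequence of Grothendieck's factorization, says that a symmetric $s\times s$ matrix $K$ has a principal submatrix of order at least $s/2$ with operator norm at most
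$$\frac4s\max_{y,y'\in\{\pm1\}^s}y^TKy'.$$
We can therefore select $r$ columns of $\widetilde A$ forming a matrix $A$ that satisfies Condition 2. Each column has $k$ entries of modulus $k^{-1/2}$, so it has unit length.

A Parseval pair for $A$ extends to one for $\widetilde A$ by adding $(0,e_c)$ for each discarded column $c$. This adds $r$ to the cost. Since $R/L^2=o(1/\log r)$, inequality (A.5) implies (4).

For (5), let $v_i$ be row $i$ of $Q$. Let $u_i=e_i$ for $i\le p$ and $u_i=0$ otherwise. Since $\|v_i\|_2\le1$, the cost is at most $p+\min\{\|Q\|_0,\sqrt r\,\|Q\|_1\}$. Finally, $p\le r^{2-\varepsilon}$ for large $r$.

**Part 2: Proof of (b).** Discard zero rows, so that $p\le kr$. Following the dilation used by Jordan and Wocjan (2009), let
$$J=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},$$
and let $Q$ consist of the last $r$ columns of the orthogonal matrix $e^{\pi J/2}$.

For a singular triple $(\sigma,u,v)$ of $A$, we have $Qv=(u\sin(\pi\sigma/2),v\cos(\pi\sigma/2))$. Its distance from $(\sigma u,0)$ is at most $(1+\pi/2)|\sigma-1|\le3\delta$. Different triples give orthogonal errors, so $\|Q-A\|_2\le3\delta$.

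Fix $0<t<2/a$. A column of $J^\ell$ has length at most $2^{\ell/2}$ and at most $\min(k^\ell,p+r)\le k^{t\ell}(p+r)^{1-t}$ nonzero entries. Summing the exponential series gives
$$\|Q\|_1\le r(p+r)^{(1-t)/2}\exp(3k^{t/2})\le r^{3/2-t/2+o(1)}.$$
Letting $t$ increase to $2/a$ completes the proof. ∎

### A.4. Proof of Theorem 4

Write $\Omega=\|UD\|_1+\|VD\|_1=\sum_jd_j(\|u_j\|_1+\|v_j\|_1)$.

**Part 1: Proof of (6).** Replacing $A$ by its polar factor makes $C_A$ orthogonal and changes it by at most $2\delta=0.1$ in operator norm. This proves the claim about singular values.

If $\|C-C_A\|_2\le1/4$, the singular values of $C$ lie in $[0.65,1.35]$. Thus $U,V$ are square and $\|UV^T-C_A\|_2\le0.6$.

Let $u_j'$ be the first $p$ coordinates of $u_j$, and $v_j'$ the last $r$ coordinates of $v_j$. These form a Parseval pair, and $\|\sum_ju_j'v_j'^T-A\|_2\le0.6$. We have $\|A\|_F^2=r$, and the nuclear norm of $A$ is at most $r$. Hence $\sum_ju_j'^TAv_j'\ge0.4r$, and (4) gives
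$$\Lambda\ge(0.4\log r-1)r^{2-\varepsilon}.$$
Since $\Lambda\le\|U\|_0+\|V\|_0$ and $\Lambda\le\sqrt{p+r}\,\Omega/0.65$, both bounds in (6) follow.

**Part 2: Proofs of (a) and (b).** For $t\ge1$, consider the supremum of $u^TEv$ over unit vectors with $\|u\|_1,\|v\|_1\le t$. By the Sudakov–Fernique comparison, its mean is at most $2t\{2\log(2\bar p)\}^{1/2}$. By Gaussian concentration, it exceeds $3t\{2\log(2\bar p)\}^{1/2}$ with probability at most $(2\bar p)^{-t^2}$.

Sum over $t=1,2,4,\dots$. With probability at least $1-1/r$, all unit vectors satisfy
$$u^TEv\le9\{\log(2\bar p)\}^{1/2}(\|u\|_1+\|v\|_1).$$
On this event, comparing (2) with its value at zero gives
$$\tfrac12\|\widehat C\|_F^2+n^{-1/2}\Omega\le\langle C^*,\widehat C\rangle. \tag{A.6}$$

In case (a), it follows that $\Omega\le\sqrt n\,\|C^*\|_F^2/2=O(r^{3/2-3\varepsilon/2})$. By (6), $\widehat C$ cannot be within $1/4$ of $C_A$.

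In case (b), let $\mathcal I$ index the layers with $\|u_j\|_1+\|v_j\|_1\le\kappa:=2\sqrt n$. For every other layer, the penalty in (A.6) is at least its contribution to the right side, because $\|A\|_2\le\sqrt2$. Cauchy–Schwarz therefore gives
$$\|\widehat C\|_F^2\le4\sum_{j\in\mathcal I}(u_j^TAv_j)^2\le6\sum_{j\in\mathcal I}|u_j^TAv_j|. \tag{A.7}$$

Complete these layers to a Parseval pair by adding all $((I-U_{\mathcal I}U_{\mathcal I}^T)e_i,0)$ and all $(0,(I-V_{\mathcal I}V_{\mathcal I}^T)e_i)$. Since $|\mathcal I|\le r$,
$$\sum_i\|U_{\mathcal I}U_{\mathcal I}^Te_i\|_1^2\le\kappa^2\sum_i\|U_{\mathcal I}^Te_i\|_1^2\le\kappa^2\sqrt r\,\|U_{\mathcal I}\|_1\le\kappa^3r^{3/2}.$$
The same holds for $V_{\mathcal I}$. The cost is thus $O(n^{3/2}r^{3/2})=o(r^{2-\varepsilon})$. By (4), the right side of (A.7) is at most $12r/\log r$. ∎

### A.5. Lemma 1 and its proof

Sections A.5, A.6 and B.1 use the notation of Section A.3, with $r$ large. For a vertex set $S$, let $P_\ell^S$ be defined as $P_\ell$, using only paths contained in $S$.

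**Lemma 1.** *Property (A.4) holds with probability tending to one.*

*Proof.* Put $q=NL$. There are at most $(2\nu+1)^N\le e^q$ vectors $x$ in (A.4). Fix a nonzero one and set $v=x/\|x\|_2$.

*Step 1. A set that does not depend on the signs.* Let $K=|H|/\sqrt k$, with absolute values taken entrywise. Lemma 2(a), applied to the support of $y$ and its neighbors, gives
$$\|K|y|\|_2\le3\|y\|_2\qquad\text{if }\|y\|_0\le M/(k+1). \tag{A.8}$$

Define $\mu>0$ by $\mu^{-2}=M/\{(k+1)9^R\}$. By (A.3), $\mu\sqrt N=r^{-0.05\varepsilon+o(1)}$, so $N\le\mu^{-2}$.

Let $h_0=|v|$ and let $T_0$ be its support. For $1\le j\le R$, put
$$T_j=\{a:(Kh_{j-1})_a>\mu\},\qquad h_j=1_{T_j}Kh_{j-1}.$$
Induction using (A.8) gives $\|h_j\|_2\le3^j$ and $|T_j|\le9^j\mu^{-2}\le M/(k+1)$. Hence $S=\bigcup_{j\le R}T_j$ has at most $2M/(k+1)\le M$ vertices.

By Lemma 2(b), we have $v^TZ(\theta)v\ge1-\Xi(x)$ for $|\theta|\le\theta_0$, where
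$$\Xi(x)=\sum_{\ell=1}^R\theta_0^\ell\,|v^T(P_\ell-P_\ell^S)v|.$$
It suffices to show that $\mathbb E\max_x\Xi(x)\to0$.

*Step 2. Making the steps independent.* The term $v^T(P_\ell-P_\ell^S)v$ is a sum over paths $(a_0,\dots,a_\ell)$ that start in $T_0$ and leave $S$. Group them by the first index $i$ with $a_i\notin T_i$ and the first index $i'$ with $a_{i'}\notin S$.

There are at most $\ell^2$ groups. Each is specified by conditions $a_j\in X_j$, where the $X_j$ are deterministic, $X_j=T_j$ for $j<i$, and $X_i\cap T_i=\varnothing$.

We now use color coding (Alon, Yuster and Zwick, 1995). Color the vertices independently and uniformly with $0,\dots,\ell$. Let $\Pi_j$ project onto the vertices of $X_j$ with color $j$, and put
$$y_0=\Pi_0v,\qquad y_j=k^{-1/2}\Pi_jHy_{j-1}.$$
A walk receives the colors $0,\dots,\ell$ in order with probability $(\ell+1)^{-(\ell+1)}$ if it is a path, and with probability zero otherwise. The contribution of the group is therefore
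$$(\ell+1)^{\ell+1}k^{\ell/2}\,\mathbb E_{\rm colors}(v^Ty_\ell). \tag{A.9}$$

Fix the coloring. Step $j$ uses only edges between colors $j-1$ and $j$, so different steps use independent signs. For all signs, $|y_j|\le h_j$ entrywise when $j<i$. Consequently $\|y_i\|_\infty\le\mu$.

*Step 3. A spread-out vector stays spread out.* Let $\|y\|_{(N)}$ be the Euclidean norm of the $N$ coordinates of $y$ that are largest in modulus. Then $\|y_i\|_{(N)}\le\mu\sqrt N$.

For $j>i$, condition on the earlier steps. Write $y_{j-1}=y'+y''$, where $y'$ retains those $N$ coordinates. By (A.8), the image of $y'$ has Euclidean norm at most $3\|y_{j-1}\|_{(N)}$.

Put $\sigma=\|y_{j-1}\|_{(N)}/\sqrt N$, which we may assume positive. Then $\|y''\|_\infty\le\sigma$. The coordinates of $\zeta=k^{-1/2}\Pi_jHy''$ are independent Rademacher sums of variance at most $\sigma^2$. Each satisfies $\mathbb E\exp\{\zeta_a^2/(4\sigma^2)\}\le\sqrt2$. Summing over sets of $N$ coordinates gives
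$$\mathbb E\exp\{\|\zeta\|_{(N)}^2/(4\sigma^2)\}\le(\sqrt2\,\nu)^N\le e^q.$$

Thus $\|\zeta\|_{(N)}^2/(4\sigma^2)$ is stochastically dominated by $q$ plus a standard exponential variable, and its $L^q$ norm is at most $2q$. The conditional $L^q$ norm of $\|y_j\|_{(N)}$ is therefore at most
$$(3+\sqrt{8L})\|y_{j-1}\|_{(N)}\le6\sqrt L\,\|y_{j-1}\|_{(N)}.$$

Iterate this bound and use $|v^Ty_\ell|\le\|y_\ell\|_{(N)}$. By (A.9), Minkowski's inequality, $R+1\le L$ and (A.3),
$$\{\mathbb E\,\Xi(x)^q\}^{1/q}\le R^3(R+1)^{R+1}(6L^{5/2})^R\mu\sqrt N\le r^{0.042\varepsilon-0.05\varepsilon+o(1)}.$$
This bound is uniform in $x$ and tends to zero. Taking the maximum over at most $e^q$ vectors multiplies it by at most $e$. ∎

### A.6. Lemma 2 and its proof

**Lemma 2.** *Let $|S|\le M$.*

*(a) The unsigned adjacency matrix of $\Gamma[S]$ has operator norm at most $3\sqrt k$.*

*(b) For all edge signs and all $|\theta|\le\theta_0$, we have $2I+\sum_{\ell=1}^R\theta^\ell P_\ell^S\succeq(1-o(1))I$, uniformly in $S$.*

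In Lemma 1, the uniform $o(1)$ from part (b) is absorbed into $\Xi(x)$. This does not affect the conclusion $\mathbb E\max_x\Xi(x)\to0$.

*Proof.* *Step 1. Orienting the edges.* Every subset $S'\subset S$ spans at most $(1+\tau)|S'|$ edges. By max-flow min-cut, each edge can be shared between its endpoints so that no vertex receives more than $1+\tau$. Let $f(a,b)\ge0$ be the share of $ab$ given to $a$. Thus $f(a,b)+f(b,a)=1$.

Call a step $a\to b$ *up* if $f(a,b)>2/3$, *down* if $f(a,b)<1/3$, and *flat* otherwise. Since $\tau<1/3$, at most one up step leaves any vertex, and at most three steps that are not down.

The matrix of up steps has row sums at most one and column sums at most $k$, so its norm is at most $\sqrt k$. Its transpose is the matrix of down steps. The matrix of flat steps is symmetric with norm at most 3. This proves (a), since $k\ge9$.

*Step 2. Counting nonbacktracking walks.* For consecutive steps $a\to b\to c$ with $c\ne a$, the load bound at $b$ gives $f(b,c)\le f(a,b)+\tau$. Passing from a down step to a later up step therefore requires at least $g$ flat steps.

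A nonbacktracking walk with fewer than $g$ flat steps thus consists of steps that are not down, followed by steps that are not up. Count the first part from the start and the second from the end. There are at most $(\ell+1)3^\ell\le6^\ell$ such walks of length $\ell$ between two given vertices.

For $\ell\ge g$, consider the walks with at least $g$ flat steps. Summing over at most $3^\ell$ sequences of step types shows that their counting matrix has norm at most $9^\ell k^{(\ell-g)/2}$.

Let $W_\ell$ count all nonbacktracking walks of length $\ell$ in $\Gamma[S]$, without signs. Since $M\le k^{(R-g)/2}$, these bounds give
$$\|W_\ell\|_2\le(3\sqrt k)^\ell,\qquad\|W_R\|_2\le2\cdot9^Rk^{(R-g)/2},\qquad(W_t)_{aa}\le2\cdot9^tk^{(t-g)/2}\quad(t\ge g).$$

Put $\omega=\theta_0^R\|W_R\|_2$. By (A.3), $(3L^2)^R\omega\le r^{0.048\varepsilon-0.05\varepsilon+o(1)}\to0$. Since $W_{\ell+t}\le W_\ell W_t$ entrywise,
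$$\sum_{\ell\ge R}\theta_0^\ell\|W_\ell\|_2\le(3L^2)^R\frac\omega{1-\omega}=o(1). \tag{A.10}$$

A nonbacktracking walk that is not a path contains a cycle, of some length $t>g$. The matrix counting such walks of length $\ell$ is entrywise at most $\sum_{i,\,t>g}W_i\operatorname{diag}(W_t)W_{\ell-i-t}$. With weights $\theta_0^\ell$, their total contribution over $\ell\le R$ has norm at most
$$2R^3(9L^2)^Rk^{-g/2}=o(1). \tag{A.11}$$

*Step 3. Positivity.* Let $\widetilde W_\ell$ be the signed version of $W_\ell$. By (A.10), the series $F_S(\theta)=\sum_{\ell\ge0}\theta^\ell\widetilde W_\ell$ converges uniformly for $|\theta|\le\theta_0$.

Let $H_S$ and $D_S$ be the signed adjacency and degree matrices of $\Gamma[S]$. Prepending a step and subtracting the backtracking walks gives
$$\widetilde W_2=H_S^2-D_S,\qquad\widetilde W_{\ell+1}=H_S\widetilde W_\ell-(D_S-I)\widetilde W_{\ell-1}\quad(\ell\ge2).$$
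These yield the classical identity underlying the Ihara–Bass formula (Bass, 1992):
$$\{I-\theta H_S+\theta^2(D_S-I)\}F_S(\theta)=(1-\theta^2)I.$$

Since $\theta_0<1$, the symmetric matrix $F_S(\theta)$ is nonsingular throughout the interval. It is continuous and equals $I$ at zero, so it is positive definite. By (A.10) and (A.11), it differs from $I+\sum_{\ell=1}^R\theta^\ell P_\ell^S$ by $o(1)$ in operator norm. This proves (b). ∎

## B. Additional technical details

### B.1. Lemma 3 and its proof

**Lemma 3.** *There is a bipartite graph $\Gamma$ with $p\le5rk/d$ row vertices of degree at most $d$ and $2r$ column vertices of degree $k$, whose girth exceeds $g$, and in which every set of $s\le M$ vertices spans at most $(1+\tau)s$ edges.*

*Proof.* This is a standard first-moment construction. Let $h=\lceil4r/d\rceil$, so that $4r\le dh\le5r$. Take $k$ groups of $h$ row vertices and $d$ groups of $h$ column vertices. Join each row group to each column group by an independent uniform perfect matching.

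There are at most $2kh$ vertices. Any $t$ specified edges are present with probability at most $(e/h)^t$, because $h(h-1)\cdots(h-j+1)\ge(h/e)^j$ for $j\le h$. The expected number of cycles of length at most $g$ is thus at most $\sum_{\ell\le g}(2ek)^\ell=o(r)$.

For $s\le M$, let $t=\lfloor(1+\tau)s\rfloor+1$, and note that $4s/h\le kM/r<1$. The probability that some $s$ vertices span at least $t$ edges is at most
$$\Big(\frac{2ekh}s\Big)^s\Big(\frac{e^2s^2}{2th}\Big)^t\le\Big\{8ek\Big(\frac{4s}h\Big)^\tau\Big\}^s\le\{8ek^2(20k)^{-3}\}^s\le300^{-s}.$$

Hence some outcome has no such dense set and at most $r$ short cycles. Delete one column vertex from each short cycle, and then delete further column vertices until exactly $2r$ remain. ∎
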